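# The Cost of Reducing δ in Approximate Differential Privacy

Claude

*Autonomous unpublished manuscript*

**Abstract.** Suppose that a statistical task is solved from $n$ records under $(\epsilon_0,\delta_0)$-differential privacy. We determine how many records $N$ are needed to solve it with a much smaller $\delta$, both with and without a bound on running time. Without one, the worst-case answer as $\delta\to0$ is
$$N\sim \frac{e^{\epsilon_0}n}{\log(1/(n\delta_0))}\cdot\frac{\log(1/\delta)}{\epsilon},$$
including the leading constant, when $n\delta_0\to0$ and $\log(1/\delta_0)=o(n)$. The upper bound holds in a non-asymptotic form and replaces a previous bound quadratic in $n$. In polynomial time the cost is exponentially larger. Under the decisional Diffie–Hellman assumption, we construct tasks on which plain subsampling, which needs $N=n\delta_0/\delta$, is optimal up to a factor $1+o(1)$. Hence no efficient general method can make an inverse-polynomial $\delta$ negligible. This answers a question of Blanc, Pires and Pitassi.

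## 1 Introduction

Differential privacy [1] limits what the output of a computation reveals about any one record. In its approximate form [2], the parameter $\delta$ permits rare events in which a record is exposed outright. One therefore wants $\delta$ to be negligible, and wants to know what that costs.

For a real-valued query of sensitivity one, Geng, Ding, Guo and Kumar [3] showed that truncated Laplacian noise is asymptotically optimal in high privacy regimes. This noise is confined to $[-A,A]$, where
$$A=A(\epsilon,\delta):=\frac1\epsilon\log\Big(1+\frac{e^\epsilon-1}{2\delta}\Big).$$
The price of a smaller $\delta$ is thus logarithmic. They end by observing that the truncation can give the dataset away with probability $\delta$, and they suggest repairing this with a thin tail. We ask whether *every* private mechanism can be repaired at a logarithmic price, paid in additional records.

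The elementary repair is subsampling. Running the mechanism on $n$ records drawn from $N$ gives $\delta=n\delta_0/N$ [4], so the price is linear in $1/\delta$. Bun, Livni and Moran [5] asked for an explicit amplification procedure for private learning. Bun et al. [6] gave one for all tasks with finitely many outputs and a sufficiently small inverse-polynomial $\delta_0$. It passes through replicability and uses about $n^2\log(1/\delta)/\epsilon$ records. Lin et al. [7] remove $\delta$ by post-processing, provided it is already very small relative to the size of the output space.

The procedure of [6] is inefficient, and its authors show that the passage to replicability can be computationally hard. This blocks one route but leaves others open. Blanc, Pires and Pitassi [8, Section 4] list the existence of an efficient amplification procedure as an open problem.

### 1.1 Our Contributions

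Write $L:=\log(1/(n\delta_0))$.

First, we introduce the *truncated Laplacian filter*. It runs a given mechanism on a subsample and tends to reject outputs that depend on a small set of records. For $\epsilon,\epsilon_0\le1$ and $n\delta_0\le1/4$, it attains $(\epsilon,\delta)$-differential privacy with
$$N=O\Big(\frac n\epsilon+\Big(1+\frac nL\Big)\frac1\epsilon\log\frac1{n\delta}\Big)\tag{1}$$
records. For example, at constant $\epsilon$, passing from $\delta_0=n^{-1.01}$ to $\delta=n^{-100}$ costs only a constant factor.

Second, we prove a matching lower bound as $\delta\to0$. The worst-case number of records is $(1+o(1))\,e^{\epsilon_0}n/L$ times the truncation radius $A(\epsilon,\delta)$.

Third, we show that in general none of this gain over subsampling is available in polynomial time. Under the decisional Diffie–Hellman (DDH) assumption, for every polynomial $m$ there is a task whose best efficiently achievable $\delta$ is $(1+o(1))/(mN)$. Without a time bound, the same task admits a $\delta$ exponentially small in $N$. The lower bound covers all polynomial-size algorithms for the task, not only black-box transformations.

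Our proofs borrow several ideas. The filter combines propose-test-release [9] with minimization over deletions, as in [10, 11], and with pointwise envelopes of likelihoods, as in [12, 13]. Its analysis rests on Lemma 2, which controls all deletions at once without a union bound.

The hard task uses signatures and witness-indistinguishable proofs, following Bun, Chen and Vadhan [14]. Proofs that hide statistically but are extractable with small probability come from Kalai, Khurana and Sahai [15]. We give a direct version built from DDH-based lossy encryption [16, 17] and three-party "MPC in the head" [18, 19].

### 1.2 Organization

Section 2 sets up the problem. Sections 3 and 4 prove the upper and lower bounds, and Section 5 matches them. Section 6 treats polynomial time and depends only on Section 2. Section 7 concludes.

## 2 Problem Formulation

Records lie in a countable set $\mathcal X$ and outputs in a countable set $\mathcal Y$. Two datasets in $\mathcal X^N$ are *neighbors* if they differ in at most one coordinate. Logarithms are natural.

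**Definition 1 (Differential privacy).** A mechanism $M$ is $(\epsilon,\delta)$-private if, for all neighbors $x,x'$ and all $S\subseteq\mathcal Y$,
$$\Pr[M(x)\in S]\le e^\epsilon\Pr[M(x')\in S]+\delta.\tag{2}$$

If $x$ and $x'$ differ in at most $c$ coordinates, iterating (2) gives
$$\Pr[M(x)\in S]\le e^{\epsilon c}\big(\Pr[M(x')\in S]+\delta/\epsilon\big).\tag{3}$$

**Definition 2 (Statistical task).** A task $\mathcal T$ is a family of instances $(D,V)$, where $D$ is a distribution on $\mathcal X$ and $V\subseteq\mathcal Y$ is the set of valid outputs. A mechanism on $N$ records *solves $\mathcal T$ with probability $s$* if $\Pr_{x\sim D^N}[M(x)\in V]\ge s$ for every instance.

Let $N^*_{\mathcal T}(\epsilon,\delta)$ be the least $N$ for which an $(\epsilon,\delta)$-private mechanism solves $\mathcal T$ with probability $1/2$. Let $\mathfrak T(n,\epsilon_0,\delta_0)$ be the class of tasks that some $(\epsilon_0,\delta_0)$-private mechanism on $n$ records solves with probability $3/4$. The worst-case cost of reducing $\delta$ is
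$$C^*:=\sup_{\mathcal T\in\mathfrak T(n,\epsilon_0,\delta_0)}\ \limsup_{\delta\to0}\frac{N^*_{\mathcal T}(\epsilon,\delta)}{A(\epsilon,\delta)} .$$

We use Theorem 1 of [3] in the following form. Let $\epsilon_1>0$ and $0<\delta_1<1/2$, and let $W$ have density proportional to $e^{-\epsilon_1|w|}$ on $[-A_1,A_1]$, where $A_1=A(\epsilon_1,\delta_1)$. If $d$ changes by at most one between neighbors, then $d(x)+W$ is $(\epsilon_1,\delta_1)$-private. This yields a form of propose-test-release.

**Lemma 1.** With this notation, suppose that a mechanism $M_2$ satisfies (2) with parameters $(\epsilon_2,\delta_2)$ for all neighbors with $\min\{d(x),d(x')\}\le2A_1$. Output $M_2(x)$ if $d(x)+W\le A_1$, and $\bot$ otherwise. The resulting mechanism is $(\epsilon_1+\epsilon_2,\delta_1+\delta_2)$-private, and it always passes the test when $d(x)=0$.

*Proof.* If both values of $d$ exceed $2A_1$, both outputs are $\bot$. Otherwise, apply basic composition to the pair $(d(x)+W,M_2(x))$, of which the output is a function. ∎

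## 3 Upper Bound: Truncated Laplacian Filter

An output is dangerous if deleting a few records makes it much less likely. We test for this by deleting the worst $k$ records, where $k$ is drawn from a one-sided truncated discrete Laplacian distribution. Changing one record can be compensated by changing $k$ by one, except when $k=0$, and that event is exponentially rare.

Let $M$ be $(\epsilon_0,\delta_0)$-private on $n$ records. By permuting its input at random, we may assume that it is symmetric. Fix $\epsilon>0$, $0<\delta<1/n$ and a tolerance $\tau$ with $0<n\delta_0<\tau\le1/2$. Set
$$a:=\frac{1-\tau}{1+2\tau}\,\epsilon,\qquad K:=\Big\lceil\frac1a\log\frac1{n\delta}\Big\rceil,$$
and take any integer
$$N\ \ge\ \frac{(e^{\epsilon_0}n+1)K}{\log(\tau/(n\delta_0))}+K+2n+\frac{4e^{\epsilon_0}n}{\tau\epsilon}.\tag{4}$$
Put $N':=N-n-K$ and $\lambda:=e^{\epsilon_0}n/N'$. Then (4) gives
$$N'\ge n,\qquad 4\lambda\le\tau\epsilon,\qquad n\delta_0\,e^{\lambda K+K/N'}\le\tau.\tag{5}$$

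Operations and inequalities between functions on $\mathcal Y$ are pointwise, and $\|f\|:=\sum_y|f(y)|$. For $x\in\mathcal X^N$ and an $n$-subset $I\subseteq[N]$, let $p_{x,I}$ be the probability mass function of $M(x_I)$. For $T\subseteq[N]$ and $0\le k\le K$, define
$$Z_{x,T}:=\binom Nn^{-1}\sum_{I\cap T=\emptyset}p_{x,I},\qquad R_x^{k}:=\min_{|T|\le k}e^{\lambda|T|}Z_{x,T}.$$
The minimizing set $T$ may depend on the output $y$. The function $Z_x:=Z_{x,\emptyset}=R^0_x$ is the output distribution of $M$ on a random subsample, and $R^k_x$ is nonincreasing in $k$.

**Definition 3 (Truncated Laplacian filter).** Let $w_0:=e^{-aK}$ and $w_k:=(1-e^{-a})e^{-a(K-k)}$ for $1\le k\le K$. These weights sum to one. On input $x$, the filter $M'$ samples from $Q_x/\|Q_x\|$, where
$$Q_x:=\sum_{k=0}^Kw_kR_x^k .$$

Equivalently, it draws $k$ from $w$ and $y$ from $Z_x$, accepts $y$ with probability $R^k_x(y)/Z_x(y)$, and repeats until it accepts. The next lemma shows that rejection is rare.

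**Lemma 2 (Stability under all deletions).** For every $x$ there are functions $E_{x,1},\dots,E_{x,N}\ge0$ with $\|E_{x,i}\|\le n\delta_0/N'$ such that
$$Z_{x,T}\le e^\lambda Z_{x,T\cup\{i\}}+E_{x,i}\qquad\text{whenever }|T|<K,\ i\notin T.\tag{6}$$
Moreover, $\|R_x^K\|\ge1-\tau$.

*Proof.* We omit $x$ from the notation. For $i\in I$ and $j\notin I$, write $I-i+j$ for the set obtained by exchanging them, and let
$$v_{I,i,j}:=\big(p_I-e^{\epsilon_0}p_{I-i+j}\big)_+ .$$
Privacy and symmetry of $M$ give $\|v_{I,i,j}\|\le\delta_0$. Define
$$E_i:=\frac1{N'}\binom Nn^{-1}\sum_{I\ni i}\ \sum_{j\notin I}v_{I,i,j},\qquad\text{so that}\qquad\|E_i\|\le\frac{N-n}{N'}\cdot\frac{n\delta_0}N .$$

Fix $T$ and $i$ as in (6), and a set $I\ni i$ disjoint from $T$. At least $N'$ indices lie outside $I\cup T$, so
$$p_I\le\frac1{N'}\sum_{j\notin I\cup T}\big(e^{\epsilon_0}p_{I-i+j}+v_{I,i,j}\big).$$
Sum over all such $I$. Each $n$-set disjoint from $T\cup\{i\}$ arises as $I-i+j$ exactly $n$ times, once for each of its elements $j$. Hence
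$$Z_T-Z_{T\cup\{i\}}\le\lambda Z_{T\cup\{i\}}+E_i,$$
which implies (6).

Now let $|T|\le K$. Adding its elements one at a time in (6) gives
$$Z\le e^{\lambda|T|}Z_T+e^{\lambda K}\sum_{i=1}^NE_i .$$
The last term does not depend on $T$. We may therefore minimize over $T$ at each $y$ and then sum over $y$. By (5),
$$\|R^K\|\ge1-e^{\lambda K}\Big(1+\frac K{N'}\Big)n\delta_0\ge1-\tau .\qquad∎$$

**Theorem 1 (Upper Bound).** The filter $M'$ is $(\epsilon,\delta)$-private, and for every $x$ and $y$,
$$\Pr[M'(x)=y]\le\frac{Z_x(y)}{1-\tau}.$$
In particular, if $M$ solves a task with probability $1-\beta$, then $M'$ solves it with probability $1-\beta/(1-\tau)$.

*Proof.* We have $R^K_x\le Q_x\le Z_x$, so Lemma 2 gives $\|Q_x\|\ge1-\tau$ and the displayed bound. A random subsample of an i.i.d. sample is i.i.d., which gives the last assertion.

For privacy, let $x$ and $x'$ differ in coordinate $i$. Then $Z_{x,T\cup\{i\}}=Z_{x',T\cup\{i\}}\le Z_{x',T}$ for every $T$. Consequently,
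$$R^k_x\le e^\lambda R^{k-1}_{x'}\quad(k\ge1),\qquad R^0_x\le e^\lambda R^0_{x'}+E_{x,i},$$
where the second inequality also uses (6). With $\tilde Q_x:=\sum_kw_kR_x^{\max(k-1,0)}$, this yields
$$Q_x\le e^\lambda\tilde Q_{x'}+e^{-aK}E_{x,i}.\tag{7}$$

The weights satisfy $w_0+w_1=e^aw_0$, and $w_k=e^aw_{k-1}$ for $k\ge2$. Thus $\tilde Q_{x'}\le e^aQ_{x'}$. They also satisfy $w_k\le a$ for $k\ge1$, so
$$\|\tilde Q_x\|-\|Q_x\|=\sum_{k=1}^Kw_k\big(\|R_x^{k-1}\|-\|R_x^k\|\big)\le a\tau .$$

To compare the normalizers, exchange $x$ and $x'$ in (7) and sum over $y$. Since $\|E_{x',i}\|\le\lambda$ and $\|Q_x\|\ge1/2$,
$$\frac{\|Q_{x'}\|}{\|Q_x\|}\le e^\lambda(1+2a\tau+2\lambda)\le e^{3\lambda+2a\tau}.$$
Dividing (7) by $\|Q_x\|$ now gives
$$\frac{Q_x}{\|Q_x\|}\le e^{(1+2\tau)a+4\lambda}\,\frac{Q_{x'}}{\|Q_{x'}\|}+2e^{-aK}E_{x,i}.$$
By (5), the exponent is at most $(1-\tau)\epsilon+\tau\epsilon=\epsilon$. The last term has total mass at most $2\cdot n\delta\cdot n\delta_0/N'\le\delta$. Summing over $y\in S$ proves (2). ∎

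Taking $\tau=1/2$ in (4) gives (1). A smaller constant $\tau$ keeps the failure probability within a factor $1+O(\tau)$ of the original.

## 4 Lower Bound

We construct a task with many valid answers, each known to only a small fraction $p$ of the population. As $\delta\to0$, a private mechanism must see about $A(\epsilon,\delta)$ holders of an answer before releasing it. With the weaker parameter $\delta_0$, it suffices to choose an answer at random and let its few holders vote.

**Theorem 2 (Lower Bound).** Fix $\epsilon_0>0$ and $0<\eta<\min\{1/4,\epsilon_0/2\}$. Let $n\to\infty$ with $n\delta_0\to0$ and $\log(1/\delta_0)=o(n)$. For all large $n$, some $\mathcal T\in\mathfrak T(n,\epsilon_0,\delta_0)$ satisfies, for every $\epsilon>0$,
$$\liminf_{\delta\to0}\frac{N^*_{\mathcal T}(\epsilon,\delta)}{A(\epsilon,\delta)}\ge\frac{e^{\epsilon_0-2\eta}}{(1+\eta)^2(1+4\eta)}\cdot\frac nL .$$

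*Proof.* Put $p_1:=(1+4\eta)L/n$ and $p:=e^{-\epsilon_0+2\eta}p_1$. Then $p<p_1\to0$ and $L\to\infty$. Let $U$ be an integer that is sufficiently large in terms of $n$, $p$ and $\eta$.

A record is a pair $(u,f)$. Here $u\in[U]$ is an *identity*, and $f$ assigns a natural number to every set $T\subseteq[U]$ that contains $u$. Each function $F:2^{[U]}\to\mathbb N$ defines an instance. Its records have uniform $u$, with $f$ the restriction of $F$. Its valid outputs are the pairs $(T,F(T))$ with $|T|\le(1+\eta)pU$.

*1. A mechanism on $n$ records.* Let $d(x)$ be the least number of records whose removal leaves distinct identities and functions that agree on their common domains. This quantity changes by at most one between neighbors. Apply Lemma 1 with $(\epsilon_1,\delta_1)=(\eta,\delta_0/2)$, so that $A_1=o(n)$, and with the following $M_2$.

- Form $T$ by including each identity independently, with probability $p_1$ if it occurs in $x$ and $p$ otherwise.
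- Each identity in $T$ that occurs in $x$ casts one vote, namely $f(T)$ for its first record.
- Output $T$ and the most frequent vote. Ties and empty votes are resolved by a fixed rule.

On an instance, the sampled identities are distinct except with probability $n^2/U$, and then $d(x)=0$. In that case $T$ contains one of them except with probability $e^{-L}$. The size bound on $T$ holds with probability tending to one as $U\to\infty$. The success probability is therefore at least $3/4$.

*2. Its privacy.* Let $x,x'$ be neighbors with $d(x),d(x')\le2A_1+1$, and let $u,u'$ be the identities of the two differing records. The probabilities of any given $T$ under $x$ and $x'$ have ratio at most
$$\frac{p_1}p\cdot\frac{1-p}{1-p_1}\le e^{\epsilon_0-\eta}$$
for large $n$. By Lemma 1, it is enough to show that the winning votes for $x$ and $x'$ differ with probability at most $\delta_0/2$, when $T$ is drawn according to $x$.

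Let $B$ consist of $u$, $u'$ and the identities of the $d(x)$ removed records. Let $G$ consist of the other identities in $x$. Then $|B|=o(n)$ and $|G|=n-o(n)$. All members of $G\cap T$ cast one common vote, in both datasets. The winners can thus differ only if $T$ contains $u$ or $u'$ and $|G\cap T|\le|B\cap T|$.

For $v\in\{u,u'\}$, Markov's inequality and independence give
$$\Pr\big[v\in T,\ |G\cap T|\le|B\cap T|\big]\le\frac{p_1}\eta\,\mathbb E\,\eta^{|G\cap T|-|(B\setminus\{v\})\cap T|}\le\frac{p_1}\eta\exp\Big(-(1-\eta)p_1|G|+\frac{p_1|B|}\eta\Big).$$
Since $(1-\eta)(1+4\eta)>1+2\eta$, the exponent is at most $-(1+2\eta)L$ for large $n$. The probability of disagreement is then at most
$$2(1+4\eta)\eta^{-1}Le^{-2\eta L}\,\delta_0\le\delta_0/2 .$$
Hence $\mathcal T\in\mathfrak T(n,\epsilon_0,\delta_0)$.

*3. The lower bound.* By the law of large numbers there is an $N_0$ such that, for every $N$, with probability at least $3/4$ each identity occurs at most $(1+\eta)N/U+N_0$ times among $N$ records. On this event, each $T$ of admissible size contains the identities of at most
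$$c:=(1+\eta)^2pN+UN_0$$
records.

Consider an $(\epsilon,\delta)$-private mechanism on $N$ records that solves $\mathcal T$ with probability $1/2$. Choose the values of $F$ independently and uniformly in $[H]$, and condition on identities for which the event holds.

Fix $T$ of admissible size, and replace each record whose identity is in $T$ by a fixed dummy record. The resulting dataset is independent of $F(T)$. By (3), the mechanism outputs $(T,F(T))$ on the original dataset with probability at most $e^{\epsilon c}(1/H+\delta/\epsilon)$. Summing over $T$ and letting $H\to\infty$,
$$\frac12\le\frac14+2^Ue^{\epsilon c}\,\frac\delta\epsilon .$$
Thus $(1+\eta)^2pN\ge\epsilon^{-1}\log(1/\delta)-O(1)$ as $\delta\to0$. Since $A(\epsilon,\delta)\sim\epsilon^{-1}\log(1/\delta)$, the theorem follows. ∎

## 5 Tightness of the Lower and Upper Bounds

**Theorem 3 (Exact Cost).** Fix $\epsilon_0>0$. If $n\to\infty$, $n\delta_0\to0$ and $\log(1/\delta_0)=o(n)$, then, uniformly in $\epsilon>0$,
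$$C^*=(1+o(1))\,\frac{e^{\epsilon_0}n}{\log(1/(n\delta_0))}.$$

*Proof.* Apply Theorem 1 with $\tau=1/L$, which is admissible for large $L$. The failure probability grows from $1/4$ to at most $1/2$. Dividing (4) by $A(\epsilon,\delta)$ and letting $\delta\to0$ gives
$$C^*\le\frac{1+2/L}{1-1/L}\Big(\frac{e^{\epsilon_0}n+1}{L-\log L}+1\Big)=(1+o(1))\frac{e^{\epsilon_0}n}L,$$
because $L\to\infty$ and $L=o(n)$. Theorem 2, with $\eta$ arbitrarily small, gives the reverse inequality. ∎

The two starting parameters play different roles. Squaring $n\delta_0$ halves the cost, whereas lowering $\epsilon_0$ from $1$ to any positive constant saves at most a factor of $e$.

## 6 Comparison with Polynomial-Time Mechanisms

The filter evaluates probabilities and minimizes over exponentially many sets. We now show that it has no efficient substitute.

Let $\kappa$ be a security parameter, and let $m=m(\kappa)\le2^\kappa$ be an efficiently computable positive integer. A quantity is *$m$-negligible* if it is at most $\kappa^{-\omega(1)}/m$.

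**Assumption 1.**

1. There are public groups $\mathbb G=\langle g\rangle$ of prime order $q\ge2^\kappa$, with elements of polynomial length and efficient operations and membership tests, that satisfy DDH. That is, for uniform $h\in\mathbb G$ and $b\in\mathbb Z_q$, polynomial-size circuits distinguish $(h,g^b,h^b)$ from a uniform triple with $m$-negligible advantage.
2. There is a stateless, perfectly correct signature scheme for $3\kappa$-bit messages, with deterministic verification. Polynomial-size circuits with a signing oracle produce a valid signature on a new message with $m$-negligible probability.

For polynomial $m$ this is the ordinary DDH assumption, since DDH gives one-way functions and these give signatures [20]. For $m=\lfloor2^{\kappa^\alpha}\rfloor$ with small $\alpha>0$, it follows from subexponential security of the two primitives. As usual, we let efficient mechanisms sample uniform integers and truncated Laplacian noise. With fair coins, this affects $\delta$ by an $m$-negligible amount.

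**Theorem 4 (Subsampling Is Optimal in Polynomial Time).** Under Assumption 1, there are tasks $\mathcal T_\kappa$, with records and outputs of polynomial length, that have the following properties.

**(a)** For all $\epsilon>0$, $0<\delta<1/2$ and $N>4A(\epsilon,\delta)+2$, some $(\epsilon,\delta)$-private mechanism on $N$ records solves $\mathcal T_\kappa$ with probability one.

**(b)** Fix $\epsilon>0$, and let $N$ be polynomially bounded with $N/\log(2m)\to\infty$. Some polynomial-time mechanism on $N$ records solves $\mathcal T_\kappa$ with probability one and is $(\epsilon,\delta)$-private with
$$\delta=\frac{1+o(1)}{mN}.$$

**(c)** Let $\epsilon\le\kappa$. Every polynomial-size family of $(\epsilon,\delta)$-private mechanisms on $N$ records that solves $\mathcal T_\kappa$ with probability $s$ has
$$\delta\ge\frac{s-o(1)}{mN}.$$

Each record will be a signed identity. A valid output is an encrypted proof of knowledge of some signed identity, made under one of $m$ tags. The proof hides the identity perfectly under every tag but one. Under that tag it reveals the identity, and an efficient algorithm cannot tell which tag to avoid. We need two tools.

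**Three views.** Fix a verification key. Using one variable per wire of the verification circuit, we obtain a polynomial map $\Phi$ over $\mathbb F_2$ of degree at most two. Every signed identity extends efficiently to a zero of $\Phi$, and every zero contains a signed identity. Each monomial of $\Phi(z_0+z_1+z_2)$ involves at most two of the three vectors. With indices in $\mathbb Z_3$, we can therefore write
$$\Phi(z_0+z_1+z_2)=\sum_{c}\Phi_c(z_{c+1},z_{c+2}).$$
A *view* is a pair $(z_c,\rho_c)$, where $\rho_c$ lies in the target space of $\Phi$. *Check $c$* involves the two views other than $c$, and requires
$$\Phi_c(z_{c+1},z_{c+2})=\rho_{c+1}+\rho_{c+2}.$$

**Lemma 3.** If all three checks pass, then $\Phi(z_0+z_1+z_2)=0$. Conversely, from any zero $z$ one can efficiently sample three views that pass all checks, such that the joint distribution of any two does not depend on $z$.

*Proof.* Adding the checks gives the first claim. For the second, choose the $z_c$ uniformly with sum $z$, and choose $\rho_0$ uniformly. Checks 1 and 2 determine $\rho_2$ and $\rho_1$, and check 0 follows from $\Phi(z)=0$. For each $c$, the triple $(z_{c+1},z_{c+2},\rho_{c+1})$ is uniform, and it determines $\rho_{c+2}$ through check $c$. ∎

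**Lossy encryption.** Fix $h\in\mathbb G$. A key $k=(k_1,k_2)\in\mathbb G^2$ is *open* if $k=(g^b,h^b)$ for some $b$, called its *exponent*. The open keys form a subgroup of index $q$, which does not contain $\xi:=(1,g)$. To encrypt a bit $\mu$ under $k$, output
$$(y_1,y_2)=\big(g^\alpha h^\beta,\ k_1^\alpha k_2^\beta g^\mu\big),\qquad\alpha,\beta\text{ uniform in }\mathbb Z_q .$$
Strings are encrypted bit by bit. Decryption with exponent $b$ returns $0$ if $y_2=y_1^b$ and $1$ otherwise, which is correct for an open key. If $k$ is not open, then $(\alpha,\beta)\mapsto(g^\alpha h^\beta,k_1^\alpha k_2^\beta)$ is a bijection, so the ciphertext is uniform whatever the message.

**The task.** Let $J:=4\kappa$. A *header* consists of a verification key, an element $h\in\mathbb G$, a pair $k\in\mathbb G^2$, and pairs $P_{j,c},S_{j,c}\in\mathbb G^2$ for $j\in[J]$ and $c\in\mathbb Z_3$, subject to
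$$\prod_cP_{j,c}=\xi,\qquad\prod_cS_{j,c}=k\qquad\text{for every }j.\tag{8}$$
For each *tag* $t\in[m]$, it defines the keys $k_{j,c}(t):=P_{j,c}^{\,t}S_{j,c}$.

The instances of $\mathcal T_\kappa$ are the possible outcomes of the following experiment.

1. Generate signature keys. Choose $h\in\mathbb G$, an open key $o$ and a tag $t^*\in[m]$ uniformly, and set $k:=o\,\xi^{-t^*}$.
2. For each $j$, choose $c_j\in\mathbb Z_3$ uniformly. For $c\ne c_j$, choose $P_{j,c}$ and $S_{j,c}$ as independent uniform open keys. Define the remaining pairs by (8).

A record of the instance consists of this header, a uniform identity $u\in\{0,1\}^{3\kappa}$ and a signature on $u$. An output consists of a tag $t$ and a ciphertext of the length of an encrypted view for each $(j,c)$.

For $c\ne c_j$ the key $k_{j,c}(t)$ is open. The output is *valid* if, for every $j$, the two views decrypted with these keys pass check $c_j$.

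*Proof of Theorem 4.* Given a header and a signed identity, the *honest prover* chooses $t$ uniformly. Independently for each $j$, it samples three views by Lemma 3 and encrypts view $c$ under $k_{j,c}(t)$. On an instance, its output is always valid.

Call a record *certified* if its header has the stated form, including (8), and its signature verifies. This can be tested efficiently. Let $d(x)$ be $N$ minus the largest number of certified records in $x$ with a common header. Then $d$ changes by at most one between neighbors, and it vanishes on samples from an instance. If $N>4A_1+2$ and one of two neighbors has $d\le2A_1$, then the same header is carried by a strict majority of certified records in both.

**(a)** Apply Lemma 1 with $(\epsilon_1,\delta_1)=(\epsilon,\delta)$. Let $M_2$ take the majority header, find the lexicographically first signed identity by exhaustive search, and run the honest prover. Its distribution depends only on the header, so $\epsilon_2=\delta_2=0$.

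**(b)** Apply Lemma 1 with $(\epsilon_1,\delta_1)=(\epsilon,1/(mN^2))$, so that $A_1=o(N)$. Let $M_2$ run the honest prover on a uniformly chosen certified record with the majority header.

For any header, even a maliciously chosen one, (8) gives $\prod_ck_{j,c}(t)=\xi^tk$. This product is open for at most one $t\in[m]$. Under every other tag, each $j$ has at least one key that is not open, so the corresponding ciphertext is uniform. By Lemma 3, the output distribution under such a tag does not depend on the chosen record.

For the neighbors considered in Lemma 1, the choices of record can be coupled to agree except with probability $1/(N-2A_1)$. The tag is independent of this choice. Hence we may take $\epsilon_2=0$ and $\delta_2=1/(m(N-2A_1))$, which proves (b).

**(c)** Generate a random instance, draw $N$ records with identities $u_1,\dots,u_N$, and run the mechanism. Let $\mathsf{Val}$ be the event that its output $y$ is valid, so that $\Pr[\mathsf{Val}]\ge s$. Let $\mathsf{Hit}$ be the event that $y$ is valid and has tag $t^*$. Below, $\nu$ denotes $m$-negligible quantities.

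*Step 1: the tag $t^*$ cannot be avoided.* Given $(h,o)$, one can run the rest of the experiment efficiently and decide both events. Indeed, decryption needs only the exponents of $P_{j,c}$ and $S_{j,c}$ for $c\ne c_j$, which the experiment chooses itself.

By DDH, replacing $o$ with a uniform element of $\mathbb G^2$ changes the probability of each event by at most $\nu$. After the replacement, $k$ is independent of $t^*$, and hence so are the output and its validity. In that experiment $\Pr[\mathsf{Hit}]=\Pr[\mathsf{Val}]/m$. In the real experiment, therefore,
$$\Pr[\mathsf{Hit}]\ge s/m-\nu .$$

*Step 2: under $t^*$, the output contains a signed identity.* Put $O_{j,c}:=k_{j,c}(t^*)$. Condition on $h$, $o$, $t^*$, all $c_j$ and all $P_{j,c}$. The triples $(O_{j,c})_c$ are then independent, and each is uniform among triples of open keys with product $o$. Their distribution does not involve the $c_j$ or the $P_{j,c}$.

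We may thus generate the instance in another order. First choose $t^*$, and choose $o$ and the $O_{j,c}$ with known exponents. Then choose the $c_j$ and $P_{j,c}$ as before, and set $S_{j,c}:=O_{j,c}P_{j,c}^{-t^*}$. When the output has tag $t^*$, the known exponents decrypt all $3J$ views.

Let $\mathsf{Bad}$ be the event that the tag is $t^*$ and check $c_j$ passes for every $j$, but no $j$ passes all three checks. Deciding this event does not require the exponents of the $P_{j,c}$. Replace the $2J$ open keys $P_{j,c}$ with $c\ne c_j$ by uniform pairs, one at a time, always defining $P_{j,c_j}$ by (8). By DDH, $\Pr[\mathsf{Bad}]$ changes by at most $\nu$.

Each triple $(P_{j,c})_c$ is now uniform subject to having product $\xi$. The header, the output and the decrypted views are consequently independent of $c_1,\dots,c_J$. If every $j$ has a failing check, then all the selected checks pass with probability at most $(2/3)^{J}\le2^{-\kappa}/m$. Hence $\Pr[\mathsf{Bad}]\le\nu$ in the real experiment.

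If $y$ has tag $t^*$ and some $j$ passes all three checks, Lemma 3 extracts a signed identity from the first such $j$. Call this identity $\mathrm{Tr}(y)$, and set $\mathrm{Tr}(y):=\bot$ in all other cases. The function $\mathrm{Tr}$ depends on the instance but not on the sampled records. We have shown that
$$\Pr[\mathrm{Tr}(y)\ne\bot]\ge\Pr[\mathsf{Hit}]-\Pr[\mathsf{Bad}]\ge s/m-\nu .$$

*Step 3: the identity belongs to the dataset.* A forger who is given the verification key can generate the rest of the header, produce the records with $N$ signing queries, run the mechanism and extract. By unforgeability, the extracted identity is new with probability at most $\nu$. Therefore
$$\sum_{i=1}^N\Pr[\mathrm{Tr}(y)=u_i]\ge s/m-\nu .$$

*Step 4: privacy.* Replace record $i$ by an independent record. The new output is independent of $u_i$ given the instance, so it is traced to $u_i$ with probability at most $2^{-3\kappa}$. Condition on the instance and on both datasets, apply (2) to the set $\{y:\mathrm{Tr}(y)=u_i\}$, and average. This gives
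$$\Pr[\mathrm{Tr}(y)=u_i]\le e^\epsilon2^{-3\kappa}+\delta .$$
The quantity $Ne^\epsilon2^{-3\kappa}\le N(e/4)^\kappa/m$ is $m$-negligible. Summing over $i$ yields $N\delta\ge s/m-\nu$, which proves (c). ∎

Theorem 4 has the following consequences.

- Take $n=\kappa$ and $m=\kappa^r$ for any fixed integer $r\ge1$. The task has an efficient $(1,O(n^{-r-1}))$-private solution on $n$ records. It has no efficient solution with constant $\epsilon$ and negligible $\delta$ on any polynomial number of records. For $r=2$, this rules out under DDH the efficient amplification asked about in [8].
- Let $\delta_0$ be the value that (b) gives on $n$ records. Every efficient mechanism with success probability $1-o(1)$ has $N\delta\ge(1-o(1))\,n\delta_0$, and subsampling attains $N\delta=n\delta_0$.
- Under subexponential security, the obstruction persists even when $\delta_0\le2^{-n^\alpha}$.
- Step 4 uses only polynomial-size tests. Relaxing to privacy against polynomial-size adversaries therefore does not help.

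Some hardness assumption is to be expected here. The only inefficient step in [6] is correlated sampling, which that paper shows to be tractable if one-way functions do not exist.

## 7 Conclusion and Discussion

The truncation radius $A(\epsilon,\delta)$ of a single real-valued query also governs the cost of reducing $\delta$ for arbitrary statistical tasks, with worst-case coefficient $e^{\epsilon_0}n/\log(1/(n\delta_0))$. For efficient mechanisms, the cost can instead be proportional to $1/\delta$. On the task of Section 6, every efficient solver reveals the identity of some record with probability at least about $1/m$, however many records it receives.

The leading constant in Theorem 3 is established in the limit $\delta\to0$. We do not claim that (4) is sharp at every finite $\delta$. Both hard tasks were also constructed for the purpose, and it remains open whether efficient amplification is possible for a natural class such as PAC learning.

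## References

[1] C. Dwork, F. McSherry, K. Nissim, A. Smith. Calibrating noise to sensitivity in private data analysis. TCC 2006.

[2] C. Dwork, K. Kenthapadi, F. McSherry, I. Mironov, M. Naor. Our data, ourselves: privacy via distributed noise generation. EUROCRYPT 2006.

[3] Q. Geng, W. Ding, R. Guo, S. Kumar. Privacy and utility tradeoff in approximate differential privacy. arXiv:1810.00877.

[4] B. Balle, G. Barthe, M. Gaboardi. Privacy amplification by subsampling: tight analyses via couplings and divergences. NeurIPS 2018.

[5] M. Bun, R. Livni, S. Moran. An equivalence between private classification and online prediction. FOCS 2020.

[6] M. Bun, M. Gaboardi, M. Hopkins, R. Impagliazzo, R. Lei, T. Pitassi, S. Sivakumar, J. Sorrell. Stability is stable: connections between replicability, privacy, and adaptive generalization. STOC 2023. arXiv:2303.12921.

[7] Y. Lin, E. Wang, Y.-A. Ma, Y.-X. Wang. Purifying approximate differential privacy with randomized post-processing. 2025.

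[8] G. Blanc, W. Pires, T. Pitassi. Differential privacy from axioms. arXiv:2511.21876.

[9] C. Dwork, J. Lei. Differential privacy and robust statistics. STOC 2009.

[10] J. Fang, W. Dong, K. Yi. Shifted inverse: a general mechanism for monotonic functions under user differential privacy. CCS 2022.

[11] E. Linder, S. Raskhodnikova, A. Smith, T. Steinke. Privately evaluating untrusted black-box functions. STOC 2025.

[12] C. Borgs, J. Chayes, A. Smith, I. Zadik. Private algorithms can always be extended. 2018.

[13] J. Fitzsimons. Pure-DP statistical query release at the conjectured square-root rate. arXiv:2607.20418.

[14] M. Bun, Y.-H. Chen, S. Vadhan. Separating computational and statistical differential privacy in the client-server model. TCC 2016.

[15] Y. T. Kalai, D. Khurana, A. Sahai. Statistical witness indistinguishability (and more) in two messages. EUROCRYPT 2018.

[16] M. Naor, B. Pinkas. Efficient oblivious transfer protocols. SODA 2001.

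[17] C. Peikert, V. Vaikuntanathan, B. Waters. A framework for efficient and composable oblivious transfer. CRYPTO 2008.

[18] Y. Ishai, E. Kushilevitz, R. Ostrovsky, A. Sahai. Zero-knowledge from secure multiparty computation. STOC 2007.

[19] I. Giacomelli, J. Madsen, C. Orlandi. ZKBoo: faster zero-knowledge for Boolean circuits. USENIX Security 2016.

[20] J. Rompel. One-way functions are necessary and sufficient for secure signatures. STOC 1990.
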